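# HOW DEEP IS THE ANGULAR SIMPLICIAL MEDIAN?

Claude

*Autonomous unpublished manuscript*

On the circle, the angular simplicial median of a continuous distribution is at least as deep as a point is under the uniform distribution. We show that this fails on every sphere of dimension two or more, even for smooth positive densities. On the two-dimensional sphere, among distributions with no mass on great circles, the infimum of the depth of the median lies between 1/9 and 0.1249, while the uniform value is 1/8. The lower bound comes from a sharp inequality, deduced from Gromov's overlap theorem: the largest and smallest depths add up to at least 2/9. The bound 1/8 does hold if no set is more than three times as probable as its antipodal image. Our construction also gives two smooth populations with disjoint supports which the depth-rank rule, used with population ranks, misclassifies with probability one.

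*Key words and phrases.* Angular simplicial depth, median, directional data, first selection lemma, classification.

**1. Introduction.** This article asks how small the maximum of the angular simplicial depth (ASD) can be. Liu and Singh (1992) defined the ASD of a point on the sphere $S_d$ as the probability that it lies in the spherical simplex spanned by $d+1$ independent observations. A deepest point is an angular simplicial median (ASM). Under the uniform distribution every point has depth $2^{-(d+1)}$.

In their Remark 6.2, Liu and Singh observe that the mode of a symmetric unimodal circular distribution has ASD between the uniform value 1/4 and 1/2. The depth of the median therefore signals concentration, which they count as an advantage over angular Tukey's depth (ATD). This suggests a question.

*Is the ASM of every distribution at least as deep as a point is under uniformity?*

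There are reasons to expect so. The answer is yes on the circle. It is yes for rotationally symmetric distributions on $S_2$, by equation (3.6) of Liu and Singh. For their arc distance depth it is yes in every dimension, because the depths of opposite points add up to $\pi$. Nevertheless, for ASD the answer is no whenever $d\ge2$.

Throughout, a distribution $H$ is called *nondegenerate* if it gives no mass to any hyperplane through the origin. For such $H$, let $M(H)$ and $m(H)$ be the maximum and minimum of ASD.

The Euclidean counterpart of our question is the first selection lemma of Boros and Füredi (1984) and Bárány (1982). Let $\gamma_d$ be the optimal constant in its topological form, recalled in Section 3. Gromov (2010) and Bukh, Matoušek and Nivasch (2010) proved, respectively, the two bounds

$$\frac{2d}{(d+1)(d+1)!}\le\gamma_d\le\beta_d:=\frac{(d+1)!}{(d+1)^{d+1}}. \tag{1.1}$$

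Thus $\gamma_1=1/2$ and $\gamma_2=2/9$. According to Section 7 of the preprint arXiv:2612.22686, Norin has recently obtained the sharp constant in general. We do not use that result, but we state our lower bound in terms of $\gamma_d$ itself.

The Euclidean results concern distributions on a hemisphere. On $S_2$, applying them to a hemisphere of probability at least 1/2 gives only $M\ge1/36$. Their extremal examples have $M$ near 2/9, well above 1/8. The other two directional depths have been studied by Small (1987), Pandolfo, Paindaveine and Porzio (2018) and Nagy and Laketa (2024), but we know of no treatment of the present question.

Section 2 fixes notation and gives two lemmas.

Section 3 contains the following bounds for nondegenerate distributions:

1. *An inequality for the two extremes:* $\gamma_d\le M+m\le2^{-d}$. On $S_2$ this gives $M+m\ge2/9$ and $M\ge1/9$. Neither the constant 2/9 nor the coefficient of $m$ can be improved.
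2. *A sufficient condition for the uniform bound:* On $S_2$, if $H(B)\le3H(-B)$ for all Borel sets $B$, then $M\ge1/8$, with equality only under antipodal symmetry.

Section 4 contains the main result. For every $d\ge2$ there is a smooth positive density on $S_d$ under which *every* point has depth less than $0.9992\cdot2^{-(d+1)}$.

In Section 5 the same construction yields a smooth density on $S_2$ under which every point of the support is shallower than its antipode. We apply this to the classification rule of Liu and Singh. Section 6 collects some remarks.

**2. Definitions and notation.**

*Angular simplicial depth.* Put $n=d+1$, and write $\operatorname{cone}(x_1,\dots,x_k)$ for the set of nonnegative combinations of $x_1,\dots,x_k\in\mathbb R^n$. Then

$$\mathrm{ASD}_H(\theta)=P\big(\theta\in\operatorname{cone}(W_1,\dots,W_n)\big),$$

where the $W_i$ are i.i.d. from $H$. Only directions matter, so any nonzero vector will stand for its direction. The empirical depth $\mathrm{ASD}_N(\theta)$ is the fraction of $n$-subsets of $W_1,\dots,W_N$ whose cone contains $\theta$.

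Let $H^-$ be the law of $-W_1$. If $H$ is nondegenerate and antipodally symmetric, that is, $H=H^-$, then $\mathrm{ASD}_H\equiv2^{-n}$. Indeed, almost surely exactly one choice of signs puts $\theta$ in $\operatorname{cone}(\pm W_1,\dots,\pm W_n)$; this is the argument of Wendel (1962).

LEMMA 2.1. *Let $H$ be nondegenerate.*

(i) *$\mathrm{ASD}_H$ is continuous, and $\mathrm{ASD}_{H_k}\to\mathrm{ASD}_H$ uniformly if $H_k\to H$ weakly.*

(ii) *Almost surely, $\limsup_N\sup_\theta\mathrm{ASD}_N(\theta)\le M(H)$.*

PROOF. For fixed $\theta$, almost surely any $n$ of $\theta,W_1,\dots,W_n$ are linearly independent. Near such a configuration the indicator of containment is constant. Hence $\mathrm{ASD}_{H_k}(\theta_k)\to\mathrm{ASD}_H(\theta)$ whenever $\theta_k\to\theta$, which gives (i).

Cones are closed, so each $\theta$ is the center of a cap which the random cone meets with probability at most $M+\varepsilon$. Cover $S_d$ by finitely many such caps and apply the strong law for $U$-statistics to each. This gives (ii). □

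We *smooth* $H$ by applying to $W_1$ an independent random rotation with a $C^\infty$ density concentrated near the identity. By (i), this changes ASD uniformly as little as we wish. The result has a $C^\infty$ density, which can be made either positive everywhere or supported near the support of $H$.

*Types.* Let $\theta,x\in(0,\infty)^n$. We say that $x$ has *type $j$* with respect to $\theta$ if $x_j/\theta_j>n\,x_i/\theta_i$ for all $i\ne j$. A vector may have no type. The next lemma is a version of the device used by Bukh, Matoušek and Nivasch (2010) for points with rapidly growing coordinates.

LEMMA 2.2. *If $\theta$ lies in the cone of at most $n$ vectors, each of which has a type, then all $n$ types occur among them. Consequently, if a distribution on $(0,\infty)^n$ gives probability $P_j$ to type $j$ and $P_0$ to having no type, then*

$$\mathrm{ASD}(\theta)\le n!\,P_1\cdots P_n+nP_0 .$$

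PROOF. Rescale the coordinates so that $\theta=(1,\dots,1)=\sum_k\lambda_kx^{(k)}$. Every coordinate of every summand is at most 1. If type $j$ were missing, the $j$th coordinate of every summand would be less than $1/n$, which is impossible. □

**3. The largest and the smallest value of ASD.**

*An inequality for the two extremes.* By definition, $\gamma_d$ is the supremum of the numbers $\gamma$ with the following property. For all large $N$ and every continuous map from the simplex with $N$ vertices into $\mathbb R^d$, some point lies in the images of at least $\gamma\binom N{d+1}$ of the $d$-dimensional faces. See Matoušek and Wagner (2014) for an exposition of Gromov's bound in (1.1).

PROPOSITION 3.1. *For every nondegenerate $H$ on $S_d$,*

$$\gamma_d\le M(H)+m(H)\le2^{-d}.$$

PROOF. Let $p$ minimize $\mathrm{ASD}_H$, and let $\gamma<\gamma_d$. Almost surely any $n$ of $p,W_1,W_2,\dots$ are linearly independent. In the simplex with vertices $1,\dots,N$, take all faces of dimension less than $d$, together with those $d$-faces for which the cone of the corresponding $W_i$ misses $p$.

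On this closed subcomplex, send the point with barycentric coordinates $(t_i)$ to the direction of $\sum t_iW_i$. This is a continuous map into $S_d\setminus\{p\}\cong\mathbb R^d$. By Tietze's theorem it extends to the whole simplex.

For large $N$, some $\theta_N$ therefore lies in the images of a fraction at least $\gamma$ of the $d$-faces. The cone of each such face contains $\theta_N$ or $p$. Thus $\mathrm{ASD}_N(\theta_N)+\mathrm{ASD}_N(p)\ge\gamma$. Lemma 2.1(ii) and the strong law give the lower bound.

For the upper bound we may assume, by smoothing, that $H$ has a density. As in Proposition 3.5 of Liu and Singh, $\mathrm{ASD}(\theta)+\mathrm{ASD}(-\theta)$ is the probability that the origin lies in the convex hull of the projections of $W_1,\dots,W_n$ onto $\theta^\perp$. For $d+1$ i.i.d. points with a density on $\mathbb R^d$, this probability is at most $2^{-d}$ [Wagner and Welzl (2001)]. Take $\theta$ to be an ASM. □

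COROLLARY 3.1. *For nondegenerate $H$ we have $M\ge\gamma_d/2$. On the circle, $M+m=1/2$ and $M\ge1/4$. On $S_2$, $2/9\le M+m\le1/4$ and $M\ge1/9$.*

The next result shows that the coefficient of $m$ cannot be lowered in any dimension where $\gamma_d=\beta_d$, in particular for $d=2$. Letting $\lambda\uparrow1$ shows that the constant cannot be raised there either.

PROPOSITION 3.2. *For every $d\ge1$ and $0\le\lambda<1$ there is a nondegenerate $H$ on $S_d$ with $M(H)+\lambda m(H)<\beta_d$.*

PROOF. Write $\beta=\beta_d$. Let $G$ be the law of $X=(e^{KU_1},\dots,e^{KU_n})$, where the $U_i$ are independent standard Gumbel variables, and let $X_1,X_2,\dots$ be i.i.d. from $G$. Let $Y$ be independent of these and uniform on $[1,2]^n$. Let $H$ be the mixture of $G$ and the law of $-Y$, with weights $1-\varepsilon$ and $\varepsilon$. Below, $o(1)$ refers to $K\to\infty$ and is uniform in $\theta$.

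The depth $\mathrm{ASD}_G$ vanishes outside $(0,\infty)^n$. Let $\theta=(e^{Kt_1},\dots,e^{Kt_n})$. Each difference $U_i-U_j$ has density at most 1/4, so $P_0=o(1)$. Also $P_j$ is at most the probability that $U_j-t_j$ is the largest of the $U_i-t_i$, which is $\pi_j=e^{-t_j}/\sum_ie^{-t_i}$. By Lemma 2.2,

$$\mathrm{ASD}_G(\theta)\le n!\,\pi_1\cdots\pi_n+o(1)\le\beta+o(1). \tag{3.1}$$

Fix $\delta>0$ with $n^3\delta<(1-\lambda)\beta$. Call $\theta$ *central* if it is positive and $\max t_i-\min t_i\le\delta$. For noncentral $\theta$, the first inequality in (3.1) gives $\mathrm{ASD}_H(\theta)\le\beta-c+n\varepsilon+o(1)$, where $c>0$ depends only on $n$ and $\delta$.

Let $\theta$ be central, and suppose that $\theta\in\operatorname{cone}(-Y,X_2,\dots,X_n)$. Then $\theta+aY\in\operatorname{cone}(X_2,\dots,X_n)$ for some $a\ge0$. By Lemma 2.2, some $X_k$ has no type with respect to $\theta+aY$. For large $K$ the ratios of the coordinates of $\theta+aY$ are at most $e^{K\delta}$, so two of the Gumbel variables of that $X_k$ differ by at most $2\delta$. This event has probability at most $n^3\delta$. Hence, for small $\varepsilon$,

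$$M(H)\le(1-\varepsilon)^n\beta+n^4\varepsilon\delta+n^2\varepsilon^2+o(1).$$

Next, $-X_1$ never lies in a cone of positive vectors, and $-X_1\in\operatorname{cone}(-Y,X_2,\dots,X_n)$ implies $Y\in\operatorname{cone}(X_1,\dots,X_n)$. By (3.1),

$$m(H)\le E\,\mathrm{ASD}_H(-X_1)\le n\varepsilon\beta+n^2\varepsilon^2+o(1).$$

Therefore $M+\lambda m\le\beta-n\varepsilon\{(1-\lambda)\beta-n^3\delta\}+O(\varepsilon^2)+o(1)$. Take $\varepsilon$ small and then $K$ large. □

*A sufficient condition for the uniform bound.* Let $\alpha$ be the smallest probability of a hemisphere, which is also the minimum of ATD. For nondegenerate $H$, we have $\alpha=1/2$ only under antipodal symmetry [Schneider (1970)].

PROPOSITION 3.3 (On $S_2$). *Suppose that $H$ is nondegenerate and that $H(B)\le3H(-B)$ for every Borel set $B$. Then*

$$M(H)\ge\tfrac18+\tfrac14(1-2\alpha)^4 .$$

The proof relates the sign patterns of linear dependences to the imbalance of great circles. For a systematic study of such relations, see Streltsova and Wagner (2025).

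PROOF. Put $\bar H=(H+H^-)/2$. Then $dH=(1+\rho)\,d\bar H$, where $\rho$ is odd and $|\rho|\le1/2$. Define a nonnegative measure by $dG=(|\rho|+\rho)\,d\bar H$. Its total mass is at most 1/2. An odd function has the same integral under $H$, $G$ and $\rho\,d\bar H$. For an even function, $dH$ may be replaced by $d\bar H$ and $dG$ by $|\rho|\,d\bar H$. Set

$$b(x,y)=\int\operatorname{sign}\det(w,x,y)\,dH(w),\qquad V=\iint b^2\,d\bar H\,d\bar H .$$

Four vectors $x_0,\dots,x_3$ in general position satisfy a relation $\sum\lambda_ix_i=0$, unique up to a factor. With $l_i=\operatorname{sign}\lambda_i$,

$$8I\big(x_0\in\operatorname{cone}(x_1,x_2,x_3)\big)-1=-\sum_{i\ge1}l_0l_i+\sum_{1\le i<j}l_il_j-l_0l_1l_2l_3. \tag{3.2}$$

If $\{i,j,k,r\}=\{0,1,2,3\}$, applying $\det(\cdot,x_k,x_r)$ to the relation gives

$$l_il_j=-\operatorname{sign}\det(x_i,x_k,x_r)\operatorname{sign}\det(x_j,x_k,x_r). \tag{3.3}$$

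Integrate (3.2) with respect to $G\times H\times H\times H$. By (3.3), the first term on the right contributes $3V$. The second contributes

$$-3\iint b(x,y)^2|\rho(x)|\,d\bar H(x)\,d\bar H(y)\ge-\tfrac32V .$$

For the last term, let $u$ be the pole of a hemisphere of probability $\alpha$, and put $\sigma(x)=\operatorname{sign}(u\cdot x)$ and $\sigma_i=\sigma(x_i)$. Since $\sum\lambda_i\,u\cdot x_i=0$, the four signs $l_i\sigma_i$ are not all equal. Hence $\prod(1+l_i\sigma_i)+\prod(1-l_i\sigma_i)=0$. Expanding and multiplying by $\sigma_0\sigma_1\sigma_2\sigma_3$ gives

$$-l_0l_1l_2l_3=\sigma_0\sigma_1\sigma_2\sigma_3+\sum_{0\le i<j}l_il_j\sigma_k\sigma_r ,$$

where $\{k,r\}$ is the complement of $\{i,j\}$. By (3.3), the integral of this expression is

$$(1-2\alpha)^4-6\iint b(x,y)^2\sigma(x)\sigma(y)\rho(x)\rho(y)\,d\bar H\,d\bar H\ge(1-2\alpha)^4-\tfrac32V .$$

Adding the three contributions, we find $\int(8\,\mathrm{ASD}_H-1)\,dG\ge(1-2\alpha)^4$. If $G\ne0$, it follows that $8M-1\ge2(1-2\alpha)^4$. If $G=0$, then $H$ is antipodally symmetric and the assertion holds with equality. □

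**4. Medians which are shallower than under uniformity.**

PROPOSITION 4.1. *For every $d\ge2$ there is a distribution $H$ on $S_d$, with a positive $C^\infty$ density, such that*

$$M(H)<0.9992\cdot2^{-(d+1)} .$$

*On $S_2$ this reads $M(H)<0.1249$.*

We first work on $S_2$. The mass is put on three great-circle arcs, parametrized so that three points, one from each arc, lie on a great circle exactly when their parameters add up to zero. This is Menelaus' theorem, and it makes the depth computable. The arcs are then bent slightly to make the distribution nondegenerate. Bending adds depth, mostly at the middle of each arc, and a gap in the mass there compensates for it.

*The construction.* Fix $0<g<1/2$, $L>0$ and $\eta\ge0$. Let $e_1,e_2,e_3$ be the standard basis, with indices read modulo 3. Put

$$x_i(z)=e^{-z/2}e_i-e^{z/2}e_{i+1}+\eta\,e^{(1+g)|z|/2}e_{i+2},\qquad\zeta(s)=s+g\operatorname{sign}s .$$

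Let $H_\eta$ be the law of $x_I(z)$, where $z=L\zeta(s)$, the index $I$ is uniform on $\{1,2,3\}$, and $s$ is independent of $I$ and uniform on $(-1,1)$. For $\eta>0$ this law is nondegenerate, because on each half-line of $z$ the three coordinates are distinct exponentials.

The law $H_0$ is carried by the open arcs $A_i=\{ae_i-be_{i+1}:a,b>0\}$. The rest of the sphere consists of the three lunes $\Omega_i=\{\theta_i>0>\theta_{i+2}\}$ and the two closed octants $\pm[0,\infty)^3$. By cyclic symmetry it suffices to study $A_1$, $\Omega_1$ and the octants.

Let $s_1,s_2,\dots$ be independent copies of $s$, and put $z_i=L\zeta(s_i)$. Define

$$Q(y)=E\operatorname{sign}(y+\zeta(s))=\operatorname{sign}(y)\min\{(|y|-g)_+,1\},$$

$$\varphi(s_1,s_2)=Q\big(\zeta(s_1)+\zeta(s_2)\big)-s_1-s_2,\qquad\Phi(R)=\frac32\iint_R\varphi\,ds_1\,ds_2 ,$$

for $R\subset(-1,1)^2$. We call $R$ a *lower set* if decreasing either coordinate of a point of $R$, within the square, keeps it in $R$. Since $\varphi$ is odd,

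$$\Phi(R^*)=\Phi(R),\qquad\text{where }R^*=\{(s_1,s_2):(-s_1,-s_2)\notin R\}. \tag{4.1}$$

In particular $F(c):=\Phi(\{s_1<c\})$ is an even function on $[-1,1]$.

For $\theta$ with $\theta_1>0>\theta_2$, put $t(\theta)=\log(-\theta_2/\theta_1)$ and $c(\theta)=Q(t(\theta)/L)$. Then $\{z<t(\theta)\}=\{s<c(\theta)\}$ almost surely. Finally, let $D_\eta(\theta)$ be the depth of $\theta$ under the law of $x_1(z)$ alone.

LEMMA 4.1. *Let $\eta_k>0$, $\eta_k\to0$ and $\theta^{(k)}\to\theta$ on $S_2$. Put $a_k=27\,\mathrm{ASD}_{H_{\eta_k}}(\theta^{(k)})$.*

(i) *If $\theta$ lies in one of the two closed octants, then $a_k\to3$.*

(ii) *If $\theta\in\Omega_1$, then $a_k\to3+\Phi(R)$, where $R$ is the lower set on which*

$$\Delta(z_1,z_2):=\theta_2+\theta_1e^{z_1}+\theta_3e^{-z_2}<0 .$$

(iii) *If $\theta\in A_1$, then $\limsup_k\{a_k-D_{\eta_k}(\theta^{(k)})\}\le3+F(c(\theta))$.*

PROOF. Classify triples of observations by their indices. In $a_k$, the pattern 123 has weight 6, a pattern such as 112 has weight 3, and a pattern such as 111 has weight 1.

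We examine the triples at $\eta=0$. Almost surely no nontrivial nonnegative combination of a triple vanishes. So if $\theta$ is outside its cone, the same is true of $\theta^{(k)}$ and the perturbed triple for large $k$. Containment likewise persists if the triple is independent and the coefficients of $\theta$ are positive. One of these alternatives will hold almost surely, except for the patterns 111, 112 and 113 in case (iii). Apart from these exceptions we may pass to the limit by dominated convergence.

*The pattern* 123. Write $x_i=x_i(z_i)$ and $T=z_1+z_2+z_3$. The vector $u=(e^{z_1+z_2},e^{z_2},1)$ is orthogonal to $x_1$ and $x_2$, and

$$u\cdot x_3=e^{-z_3/2}(1-e^T),\qquad u\cdot\theta=e^{z_2}\Delta(z_1,z_2).$$

Both quantities are almost surely nonzero. Thus $\theta=\sum\lambda_ix_i$, and $\lambda_3$ has the sign of $-\Delta T$.

In case (i), $\Delta$ has a fixed sign. By cyclic symmetry the three $\lambda_i$ have a common sign, which is positive with probability 1/2. Every nonzero vector in the cone of any other pattern has coordinates of both signs. This proves (i).

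In cases (ii) and (iii) we have $\theta_1>0\ge\theta_3$. The first and third coordinates show that $\lambda_3>0$ forces $\lambda_1,\lambda_2>0$. With $R=\{\Delta<0\}$, the pattern 123 therefore contributes

$$6P(\Delta T<0)=3+6E\big[I_R\,Q(\zeta(s_1)+\zeta(s_2))\big]. \tag{4.2}$$

*The other patterns in case* (ii). The signs of the first and third coordinates exclude all but 112 and 122. If $\theta$ is expanded in $x_1(z_1),x_1(z_1'),x_2(z_2)$, the last coefficient is $-\theta_3e^{-z_2/2}>0$, and the remainder is $(\theta_1,\theta_2+\theta_3e^{-z_2},0)$. So, almost surely, containment holds exactly when $\Delta(z_1,z_2)$ and $\Delta(z_1',z_2)$ have opposite signs.

Given $s_2$, the section of $R$ is an interval $(-1,r)$. The conditional probability of opposite signs is $(1-r^2)/2=-2E[s_1I(s_1<r)]$. Hence 112 contributes $-6E[I_Rs_1]$. In the same way 122 contributes $-6E[I_Rs_2]$. Together with (4.2) this proves (ii).

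*The other patterns in case* (iii). Here $R=\{s_1<c\}$ with $c=c(\theta)$, and $E[I_Rs_2]=0$. A pattern without the index 1 has nonpositive first coordinates and misses $\theta$. The patterns 122 and 133 cover $\theta$ only if $z_1=t(\theta)$, a null event. The pattern 111 contributes exactly $D_{\eta_k}(\theta^{(k)})$.

We treat 112 and 113 together, using the same $z_1,z_1'$ for both. For large $k$, the points $x_2(z_2)$ and $x_3(z_3)$ lie strictly on opposite sides of the plane spanned by $x_1(z_1)$ and $x_1(z_1')$. Almost surely $\theta^{(k)}$ is not on this plane, so at most one of the two cones contains it. If $t(\theta)$ is not between $z_1$ and $z_1'$, then for large $k$ neither does. By Fatou's lemma, the joint contribution has limit superior at most $3(1-c^2)/2=-6E[I_Rs_1]$. Together with (4.2) this proves (iii). □

*The depth before bending.*

LEMMA 4.2. *For $0\le c\le1$,*

$$F(c)=\tfrac32c(1-c)+\tfrac12(1-g-c)_+^3+\tfrac14(c-g)_+^3-\tfrac14(1-g)^3. \tag{4.3}$$

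*In particular $F(0)=(1-g)^3/4$. Moreover, $\Phi(\{s_1+s_2<0\})=\tfrac12-F(0)$, and every lower set $R$ satisfies*

$$\Phi(R)\le\tfrac12-F(0)+\tfrac34g^2(1-g). \tag{4.4}$$

PROOF. For $0<c<1$, splitting according to the sign of $s_2$ gives

$$\begin{aligned}E\,Q(\zeta(c)+\zeta(s_2))&=\tfrac12\int_0^1\{\min(1,g+c+v)+Q(c-v)\}\,dv\\&=\tfrac12-\tfrac12(1-g-c)_+^2+\tfrac14(c-g)_+^2 .\end{aligned}$$

Hence

$$F'(c)=\tfrac32-3c-\tfrac32(1-g-c)_+^2+\tfrac34(c-g)_+^2. \tag{4.5}$$

Since $F(1)=0$, this gives (4.3).

Put $v=s_1+s_2$ and $w(y)=\min(y_+,g)$. From the definition of $\varphi$,

$$\varphi=\begin{cases}\operatorname{sign}(v)\min(g,1-|v|),&s_1s_2>0,\\-\operatorname{sign}(v)\,w(|v|),&s_1s_2<0.\end{cases} \tag{4.6}$$

Let $J=\int_0^1w(y)(1-y)\,dy=\{1-(1-g)^3\}/6$. The integral of $\varphi$ over the negative quadrant is $1/6-J$. In each of the two mixed quadrants, $\varphi$ is positive exactly where $v<0$, and its integral over that part is $J$. Thus

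$$\Phi(\{v<0\})=\tfrac32(\tfrac16+J)=\tfrac12-F(0).$$

If $R$ is a lower set, then so is $R^*$, and one of the two contains the open negative quadrant. By (4.1) we may assume that $R$ does. Let $x$ and $y$ be the suprema of $s_1$ and $s_2$ over the part of $R$ in the open positive quadrant, with $x=y=0$ if that part is empty.

Then $R$ contains the triangle $\{0<-s_2<s_1<x\}$. The integral of $\varphi$ over it is $-\Lambda(x)$, where $\Lambda(x)=\int_0^xw(v)(x-v)\,dv$. The other mixed quadrant contains the corresponding triangle for $y$. Therefore $\iint_R\varphi\le\tfrac16+J+\Gamma(x,y)$, where

$$\Gamma(x,y)=\int_0^x\!\!\int_0^yw(1-s_1-s_2)\,ds_2\,ds_1-\Lambda(x)-\Lambda(y).$$

We have $\partial_x\Gamma-\partial_y\Gamma=\int_x^y\{w(1-v)+w(v)\}\,dv$. So, for fixed $x+y$, the function $\Gamma$ is largest at $x=y$. Also

$$\frac d{dx}\Gamma(x,x)=2\int_{1-2x}^{1-x}w-2\int_0^xw .$$

Since $w$ is nondecreasing, this is nonnegative for $x\le1/2$ and nonpositive for $x\ge1/2$. Finally,

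$$\Gamma(\tfrac12,\tfrac12)=\Big(\frac g4-\frac{g^3}6\Big)-2\Big(\frac g8-\frac{g^2}4+\frac{g^3}6\Big)=\tfrac12g^2(1-g),$$

and (4.4) follows. □

*The depth added by bending.*

LEMMA 4.3. *There is a constant $C$, depending only on $g$, such that the following holds for all $L,\eta>0$. If $\theta_1>0>\theta_2$ and $c=|c(\theta)|$, then $D_\eta(\theta)\le2/9+C/L$, and*

$$D_\eta(\theta)\le\tfrac3{16}(1-c)^2(1+c)+C/L\qquad\text{if }c\ne0. \tag{4.7}$$

*Moreover, $D_\eta(x_1(z))=0$ for every real $z$.*

PROOF. Reverse the second coordinate. Write $x_1(z)=(a,b,h)$, which is now a positive vector, and $\theta=(a_0,b_0,h_0)$. We may assume that $h_0>0$, since otherwise $D_\eta(\theta)=0$.

If $x_1(z)$ has no type, then one of $\log(b/a)$, $\log(h/a)$ and $\log(h/b)$ falls in an interval of length $2\log3$ determined by $\theta$. Each of these functions is affine on both half-lines of $z$, with slopes of absolute value at least $g/2$. The density of $z$ is at most $1/(2L)$. So Lemma 2.2 gives

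$$D_\eta(\theta)\le6P_1P_2P_3+C/L\le2/9+C/L .$$

Now let $c\ne0$, so that $t=t(\theta)$ satisfies $|t|>gL$. Replacing $z$ by $-z$ exchanges $a$ and $b$, so we may assume that $t<-gL$. Put $p=P(z<t)=(1-c)/2$. Type 1 requires $z<t$, and type 2 requires $z>t$.

If $P_1=0$, there is nothing more to prove. Otherwise some $z<t$ has $h/a=\eta e^{g|z|/2}<h_0/a_0$, and hence $h_0/a_0>\eta e^{g|t|/2}$. For $t\le z\le0$ this gives $h/a<h_0/a_0$. For $0<z\le(1+g)L$ it gives

$$h/b=\eta e^{gz/2}<\eta e^{gL}<\eta e^{-t}<h_0/b_0 .$$

In both cases type 3 is excluded. Thus $P_1+P_3\le p$ and $P_2\le1-p$. It follows that $6P_1P_2P_3\le\tfrac32p^2(1-p)$, which is (4.7).

Finally, in the chart $a=1$ the curve is the graph of the strictly convex function $h=\eta\max(b^{-g/2},b^{1+g/2})$. No point of this graph lies in a triangle spanned by three others. □

*Raising the dimension.*

LEMMA 4.4. *For every nondegenerate $H$ on $S_d$ and every $\varepsilon>0$ there is a nondegenerate $H'$ on $S_{d+1}$ with $M(H')\le\tfrac12M(H)+\varepsilon$.*

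PROOF. Let $W\sim H$, let $U$ be uniform on $(0,1)$ and let $\sigma$ be a random sign, all independent. The law $H^K$ of $(W,V)$, where $V=\sigma e^{KU}$, is nondegenerate. By continuity we can choose points $\theta_K=(y_K,t_K)$, with $y_K\in S_d$, whose depth is within $1/K$ of $M(H^K)$. Pass to a sequence $K\to\infty$ along which $y_K\to y$ and $K^{-1}\log|t_K|\to\tau\in[-\infty,\infty]$.

Take observations $(W_i,V_i)$, $0\le i\le n$, labeled so that $U_0$ is the largest $U_i$. Write

$$y_K=\sum_{i\ge1}a_{iK}W_i,\qquad-W_0=\sum_{i\ge1}b_iW_i .$$

Almost surely $a_{iK}\to a_i\ne0$, $b_i\ne0$ and $U_0\ne\tau$. The coefficients of $\theta_K$ in the observations are

$$\lambda_0=\frac{t_K-\sum_{i\ge1}a_{iK}V_i}{V_0+\sum_{i\ge1}b_iV_i},\qquad\lambda_i=a_{iK}+\lambda_0b_i\quad(i\ge1).$$

The numerator is almost surely nonzero and does not involve $\sigma_0$. The denominator is asymptotic to $V_0$. If $U_0>\tau$, then $\lambda_0\to0$; if $U_0<\tau$, then $|\lambda_0|\to\infty$.

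For large $K$, containment therefore amounts to two conditions. First, $\sigma_0$ must equal the sign of the numerator, which has probability 1/2 given all the other variables. Second, all the $a_i$ must be positive if $U_0>\tau$, and all the $b_i$ if $U_0<\tau$. The $W_i$ are independent of the $U_i$, so the depth of $\theta_K$ converges to

$$\tfrac12\big\{P(U_0>\tau)\,\mathrm{ASD}_H(y)+P(U_0<\tau)\,E\,\mathrm{ASD}_H(-W)\big\}\le\tfrac12M(H).\qquad\square$$

PROOF OF PROPOSITION 4.1. Take $g=0.16$, so that $F(0)=0.148176$. We need three numerical bounds.

In the lunes, (4.4) gives $\Phi(R)\le0.367952$.

At the middle of an arc, $F(0)+2/9<0.3704$.

Elsewhere on an arc, consider $f(c)=F(c)+\tfrac3{16}(1-c)^2(1+c)$ on $[0,1]$. Its second derivative

$$f''(c)=-3+3(0.84-c)_++\tfrac32(c-0.16)_++\tfrac38(3c-1)$$

is piecewise linear. At $c=0,\,0.16,\,0.84,\,1$ it equals $-0.855,\,-1.155,\,-1.41,\,-0.99$, so $f''<-0.85$ throughout. By (4.3) and (4.5), $f(1/4)<0.36779$ and $|f'(1/4)|<0.013$. Hence

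$$f(c)<0.36779+(0.013)^2/1.7<0.368 .$$

Now let $\eta_k\downarrow0$, choose an ASM of each $H_{\eta_k}$, and pass to a convergent subsequence of these medians. Lemmas 4.1 and 4.3, the continuity of $c(\theta)$ and the three bounds yield

$$\limsup_{\eta\downarrow0}\,27M(H_\eta)\le3.3704+C/L .$$

Since $27\times0.1249=3.3723$, we obtain $M(H_\eta)<0.1249$ by taking $L$ large and then $\eta$ small. Apply Lemma 4.4 a total of $d-2$ times, and smooth the result. □

**5. An application to classification.** For a small gap, the distribution $H_\eta$ puts all its mass on points which are shallower than their antipodes.

PROPOSITION 5.1 (On $S_2$). *There is a distribution $H$ with a $C^\infty$ density such that*

$$\mathrm{ASD}_H(\theta)<\mathrm{ASD}_H(-\theta)\qquad\text{for every }\theta\text{ in the support of }H. \tag{5.1}$$

PROOF. Take $g=0.01$ and $L=1$. We first show that $H_\eta$ satisfies (5.1) for small $\eta>0$. Otherwise, by compactness and cyclic symmetry, (5.1) fails along a sequence $\eta_k\downarrow0$ at points $x_3(z^{(k)})$ with $z^{(k)}\to z$. Here $|z|=g+c$ for some $c\in[0,1]$.

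By Lemma 4.1(iii) and the last assertion of Lemma 4.3, 27 times the depth of these points has limit superior at most $3+F(c)$. Since $(1-g-c)_+^2\ge(1-c)^2-2g$, equation (4.5) gives $F'(c)\le3g-\tfrac34c^2$. Hence

$$F(c)\le F(0)+3gc-\tfrac14c^3 .$$

The antipodes converge to $(e^{z/2},0,-e^{-z/2})\in\Omega_1$, for which $\{\Delta<0\}=\{z_1+z_2<-z\}$. By Lemma 4.1(ii) and (4.1), 27 times their depth tends to $3+\Phi(R)$, where $R=\{z_1+z_2<g+c\}$.

The set $R$ contains $\{s_1+s_2<0\}$. By (4.6), $\varphi\ge0$ on the part of $R$ in the positive quadrant. The remaining part of $R$ lies in the mixed quadrants, has area at most $2(g+c)$, and has $\varphi\ge-g$. By Lemma 4.2,

$$\Phi(R)\ge\tfrac12-F(0)-3g(g+c).$$

The minimum of $c^3/4-6gc$ over $c\ge0$ is $-4g\sqrt{8g}$. Therefore

$$\Phi(R)-F(c)\ge\tfrac12-\tfrac12(1-g)^3-3g^2-4g\sqrt{8g}>0.003,$$

a contradiction.

Fix such an $\eta$. By continuity, (5.1) holds with a uniform margin on a neighborhood of the support of $H_\eta$. It therefore survives smoothing by sufficiently small rotations. □

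Liu and Singh propose to assign a new observation to the population in which its relative center-outward rank is smaller. The population form of that rank is

$$r_H(\theta)=P\big(\mathrm{ASD}_H(W)\ge\mathrm{ASD}_H(\theta)\big),\qquad W\sim H .$$

COROLLARY 5.1. *For $H$ as in Proposition 5.1, the populations $H$ and $H^-$ have disjoint supports. The rule which chooses the smaller population rank misclassifies an observation from either of them with probability one. So does the rule which chooses the larger population depth.*

PROOF. By (5.1), the support of $H$ contains no antipodal pair. By symmetry it suffices to consider an observation $Z\sim H$, independent of $W$. We have $\mathrm{ASD}_{H^-}(Z)=\mathrm{ASD}_H(-Z)>\mathrm{ASD}_H(Z)$, which settles the second rule. For the first,

$$r_H(Z)-r_{H^-}(Z)=P\big(\mathrm{ASD}_H(Z)\le\mathrm{ASD}_H(W)<\mathrm{ASD}_H(-Z)\,\big|\,Z\big).$$

For any law $\nu$ on the line, $\nu$-almost every $y$ satisfies $\nu[y,y+\delta)>0$ for all $\delta>0$. So the right side is almost surely positive. □

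**6. Concluding remarks.**

REMARK 6.1. Let $\kappa_d$ be the infimum of $M(H)$ over nondegenerate $H$ on $S_d$. We have shown that $\kappa_1=1/4$, that $\kappa_{d+1}\le\kappa_d/2$, and that

$$\tfrac12\gamma_d\le\kappa_d<\min\{2^{-(d+1)},\beta_d\}\qquad(d\ge2).$$

Thus for $d\ge2$ neither the uniform distribution nor the Euclidean construction of Bukh, Matoušek and Nivasch is extremal on the sphere. We have not determined $\kappa_d$ for any $d\ge2$. In particular, the gap in $1/9\le\kappa_2<0.1249$ remains.

REMARK 6.2. Liu and Singh suggest testing antipodal symmetry by the largest absolute deviation of the empirical depth from $2^{-(d+1)}$. By Proposition 3.1, for nondegenerate $H$ the population value of this deviation is always $2^{-(d+1)}-m$. On the circle it also equals $M-1/4$, so the excess depth of the median carries the same information. On $S_2$ it does not. By Lemma 2.1(ii), for the density of Proposition 4.1 the sample median almost surely has depth below 0.1249 for all large $N$.

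REMARK 6.3. Proposition 5.1 has no analog on the circle. Three generic points there either surround the origin, or exactly one lies on the short arc between the other two. Hence $3E\,\mathrm{ASD}(W)+E\,\mathrm{ASD}(-W)=1$. Together with $\mathrm{ASD}(\theta)+\mathrm{ASD}(-\theta)\le1/2$, this gives

$$E\,\mathrm{ASD}(W)\ge\tfrac14\ge E\,\mathrm{ASD}(-W).$$

Nor has it an analog for ATD on $S_2$. That depth takes its minimum value throughout a hemisphere of least probability [Liu and Singh (1992), Proposition 4.6]. An observation shallower than its antipode must lie in this hemisphere, which for nondegenerate $H$ has probability at most 1/2.

## REFERENCES

*Asymptotically sharp bounds for the number of Tverberg partitions* (2026). Preprint, arXiv:2612.22686.

BÁRÁNY, I. (1982). A generalization of Carathéodory's theorem. *Discrete Math.* **40** 141–152.

BOROS, E. and FÜREDI, Z. (1984). The number of triangles covering the center of an $n$-set. *Geom. Dedicata* **17** 69–77.

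BUKH, B., MATOUŠEK, J. and NIVASCH, G. (2010). Stabbing simplices by points and flats. *Discrete Comput. Geom.* **43** 321–338.

GROMOV, M. (2010). Singularities, expanders and topology of maps. Part 2: From combinatorics to topology via algebraic isoperimetry. *Geom. Funct. Anal.* **20** 416–526.

LIU, R. Y. and SINGH, K. (1992). Ordering directional data: Concepts of data depth on circles and spheres. *Ann. Statist.* **20** 1468–1484.

MATOUŠEK, J. and WAGNER, U. (2014). On Gromov's method of selecting heavily covered points. *Discrete Comput. Geom.* **52** 1–33.

NAGY, S. and LAKETA, P. (2024). Theoretical properties of angular halfspace depth. arXiv:2402.08285.

PANDOLFO, G., PAINDAVEINE, D. and PORZIO, G. C. (2018). Distance-based depths for directional data. *Canad. J. Statist.* **46** 593–609.

SCHNEIDER, R. (1970). Über eine Integralgleichung in der Theorie der konvexen Körper. *Math. Nachr.* **44** 55–75.

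SMALL, C. G. (1987). Measures of centrality for multivariate and directional distributions. *Canad. J. Statist.* **15** 31–39.

STRELTSOVA, E. and WAGNER, U. (2025). Levels in arrangements: Linear relations, the $g$-matrix, and applications to crossing numbers. In *41st International Symposium on Computational Geometry. LIPIcs* **332**, Article 75.

WAGNER, U. and WELZL, E. (2001). A continuous analogue of the upper bound theorem. *Discrete Comput. Geom.* **26** 205–219.

WENDEL, J. G. (1962). A problem in geometric probability. *Math. Scand.* **11** 109–111.
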